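# On a converse to the existence theorem for Lipschitz continuous optimal feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finite-horizon problems with smooth data and a convex control constraint, Dontchev, Krastanov and Veliov showed that coercivity and isolatedness yield a Lipschitz continuous optimal feedback near the optimal trajectory. We prove a converse and find the exact number of controls it requires. For a system with $n$ states and $r$ inputs, every Lipschitz feedback law is, on a given compact set, the input part of the optimal feedback of such a problem. This problem has a discounted quadratic cost, a control set depending on the law, and $n+2$ additional controls that do not enter the dynamics. With fewer than $r+n+2$ controls in total, a dense set of Lipschitz laws cannot be obtained on any open set, by any problem of the class with $n$ states. When the time derivatives of the data are also locally Lipschitz, and additional controls are allowed, we characterize the possible pairs of optimal feedback and value function.

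**Key Words:** optimal feedback control, Lipschitz continuity, inverse optimal control, coercivity, value function

**MSC 2020:** 49N35, 49N45, 49N60, 49K40

## 1 Introduction

This paper concerns the minimization of a Bolza functional over a fixed time interval, for an ODE with $n$ states whose $m$ controls take values in a closed convex set. The data are twice differentiable in the state and the control, with locally Lipschitz derivatives. Dontchev, Krastanov and Veliov [5] studied local minimizers that satisfy Hager's coercivity condition [6] and an isolatedness condition. They proved that the optimal control, the optimal feedback and the state derivative of the value function are then Lipschitz continuous. We ask whether anything more follows from these hypotheses.

Our first result is that, without a bound on $m$, nothing more follows about any fixed block of components of the feedback. Given a system with $r$ inputs and a Lipschitz law $k(t,x)$, we make $k$ optimal on a prescribed compact set by adding $n+2$ controls and choosing a convex control set with $C^{1,1}$ boundary. One discounted quadratic cost serves for all laws with a given bound on the Lipschitz norm. The obvious integrand $|u-k(t,x)|^2$ is of no use here, since it violates the smoothness assumptions.

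Inverse optimal control goes back to Kalman [9]. The closest earlier results are static. Baes, Diehl and Necoara [3] obtain every continuous feedback from a parametric convex program, with no smoothness or second-order condition on the objective. Hempel, Goulart and Lygeros [7, 8] use additional variables to represent piecewise affine maps and differences of convex functions. In the recent paper [13], dynamics and costs are built from a prescribed, possibly nonsmooth, value function. Individual failures of regularity are also known. The projection onto a convex set need not be directionally differentiable, even if the boundary is $C^{1,1}$; see [1], which refines an example of Shapiro. Here every Lipschitz law is realized while smoothness and coercivity are retained.

Our second result is a matching lower bound. Arbitrarily close to any Lipschitz law there is one that requires $m\ge r+n+2$. The bound holds for all problems with $n$ states covered by [5], even if all controls enter the dynamics and the law is only required to be a smooth function of time, state and optimal feedback on some open set. Thus, for $m\ge n+2$, exactly $m-n-2$ components of the optimal feedback can be prescribed freely. Likewise, exactly $2n+2$ controls are needed to obtain every Lipschitz ODE in $\mathbb R^n$ locally as an optimal closed-loop system.

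Our third result concerns the value function $V$, for data whose time derivatives are locally Lipschitz. One property must then be added to the Lipschitz continuity of the feedback and of $\nabla V$: the derivative of $\nabla V$ along closed-loop trajectories is Lipschitz in $(t,x)$. If additional controls are allowed, this property and the terminal condition complete the list of restrictions.

The main tool for the lower bound is a rescaling argument at points where the costate is differentiable but the feedback is not.

The paper is organized as follows. Section 2 states the problem and the results of [5] that we use, and Section 3 collects four lemmas. The construction is in Section 4 and the lower bound in Section 5. Section 6 treats the value function.

## 2 The optimal control problem

For $(\tau,\xi)\in[0,T]\times\mathbb R^n$, let $\mathrm P(\tau,\xi)$ be the problem

$$\min\Big\{J(\tau,\xi;u):=g(x(T))+\int_\tau^T h(t,x(t),u(t))\,dt\Big\} \tag{1}$$

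subject to

$$\dot x=f(t,x,u),\qquad x(\tau)=\xi,\qquad u\in L^\infty,\quad u(t)\in U\ \text{ a.e.}, \tag{2}$$

where $U\subset\mathbb R^m$ is closed and convex. We always make the smoothness assumption of [5]:

**(A1)** The functions $f,g,h$ are twice differentiable in $(x,u)$. They and these derivatives are locally Lipschitz in $(t,x,u)$.

The following assumption is used only where stated:

**(A2)** The derivatives $f_t$ and $h_t$ exist and are locally Lipschitz.

We write $z=(t,x)$, and $\nabla$ is the gradient with respect to all arguments. The closed unit ball is $\mathbb B$, and $N_U$ is the normal cone mapping of $U$. With $H=h+\langle\lambda,f\rangle$, the optimality system consists of (2) and

$$\dot\lambda=-H_x,\qquad \lambda(T)=g_x(x(T)),\qquad -H_u\in N_U(u). \tag{3}$$

Let $(\bar x,\bar u)$ be an $L^\infty$-local minimizer of $\mathrm P(0,x_0)$ with costate $\bar\lambda$. A bar over a function means evaluation along this triple. We call the problem *regular* at $(\bar x,\bar u)$ if the two hypotheses of [5] hold:

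– **Coercivity:** there is $\rho>0$ such that

$$\langle \bar g_{xx}\tilde x(T),\tilde x(T)\rangle+\int_0^T \bar H''(t)[\tilde x,\tilde u]\,dt\ \ge\ \rho\int_0^T|\tilde u|^2dt \tag{4}$$

whenever $\tilde u\in L^2$ takes values in $U-U$ and $\dot{\tilde x}=\bar f_x\tilde x+\bar f_u\tilde u$, $\tilde x(0)=0$. Here $H''$ is the Hessian quadratic form in $(x,u)$.

– **Isolatedness:** the graph of $\bar u$ is a relatively open subset of

$$\{(t,u):-H_u(t,\bar x(t),u,\bar\lambda(t))\in N_U(u)\}.$$

Here $\bar u$ is represented as in [5, Lemma 4.1]; a continuous representative qualifies.

A *tube* is a set $\{(t,x):t\in[0,T],\ |x-\bar x(t)|<\varepsilon\}$ with $\varepsilon>0$.

**Theorem 2.1** ([5]). *For a regular problem there is a tube $\Gamma$ with the following properties. For $(\tau,\xi)\in\Gamma$ with $\tau<T$, system (2)–(3) has exactly one solution $(x,u,\lambda)$ in a ball of fixed radius in $W^{1,\infty}\times L^\infty\times W^{1,\infty}$ around the reference triple. This solution is locally optimal and $u$ is Lipschitz.*

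*Let $V(\tau,\xi)$ be its cost, $u^*(\tau,\xi):=u(\tau)$ and $p(\tau,\xi):=\lambda(\tau)$, all extended to $\tau=T$ by continuity. Then $u^*$ and $p$ are Lipschitz on $\Gamma$, $V_x=p$, and:*

*(a) $\nu(z):=-H_u(z,u^*(z),p(z))\in N_U(u^*(z))$ for all $z\in\Gamma$;*

*(b) along the solutions of $\dot x=f(z,u^*(z))$ in $\Gamma$,*

$$\tfrac d{dt}p=-H_x(z,u^*,p),\qquad \tfrac d{dt}V=-h(z,u^*);$$

*(c) $H_{uu}(z,u^*(z),p(z))$ is positive definite on $\operatorname{span}(U-U)$ for all $z\in\Gamma$.*

This collects Theorems 5.2 and 6.2 and Propositions 5.3 and 5.4 of [5], together with identities from their proofs. Part (c) follows from [5, Lemma 3.5] by continuity. We call $u^*$ the *optimal feedback* and $V$ the *value function* of the regular problem.

## 3 Preliminaries

The first lemma is a special case of a theorem of Azagra and Mudarra [2, Theorem 1.3]. We include a proof because we need the explicit form of the set.

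**Lemma 3.1.** *Let $D$ be a compact subset of a Euclidean space. Let $a,\eta:D\to\mathbb R^m$ be Lipschitz, with $|\eta|\equiv1$, and suppose that for some $c>0$*

$$\langle\eta(z),a(z')-a(z)\rangle\le-c|z-z'|^2\qquad(z,z'\in D).$$

*Then for all small $\delta>0$ the set*

$$U=\operatorname{conv}\{a(z)-\delta\eta(z):z\in D\}+\delta\mathbb B$$

*is compact and convex, has $C^{1,1}$ boundary, and satisfies $a(z)\in U$ and $\eta(z)\in N_U(a(z))$ for all $z\in D$.*

*Proof.* Clearly $a(z)\in U$. For $b\in\mathbb B$,

$$\langle\eta(z),a(z')-\delta\eta(z')+\delta b-a(z)\rangle\le-c|z-z'|^2+\tfrac\delta2|\eta(z)-\eta(z')|^2.$$

The right side is nonpositive if $\delta\operatorname{Lip}(\eta)^2\le2c$, and the inequality passes to convex combinations. Finally, $\partial U$ is a level set of the distance to a compact convex set. Outside that set the distance has a locally Lipschitz gradient of unit length. $\square$

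On a hyperplane of $\mathbb R^{1+n}$, "almost every" refers to $n$-dimensional measure.

**Lemma 3.2.** *Let $O\subset\mathbb R^{1+n}$ be open, let $X:O\to\mathbb R^{1+n}$ and $p:O\to\mathbb R^n$ be Lipschitz, and let $q:O\to\mathbb R^n$ be continuous. Suppose that $q$ is the derivative of $p$ along the integral curves of $X$. If $X$ is nowhere tangent to a hyperplane $\Sigma$, then $p$ is differentiable, as a function on $O$, at almost every point of $\Sigma\cap O$.*

*Proof.* By Rademacher's theorem, $p|_\Sigma$ has a derivative $P$ at almost every $z_0\in\Sigma\cap O$. Extend $P$ linearly to $\mathbb R^{1+n}$ by $PX(z_0)=q(z_0)$.

By transversality, every $z$ near $z_0$ is reached from some $z'\in\Sigma$ along an integral curve in a signed time $s$, with $|s|+|z'-z_0|=O(|z-z_0|)$. Hence

$$z-z_0=z'-z_0+sX(z_0)+o(|z-z_0|),$$

$$p(z)-p(z_0)=P(z'-z_0)+sq(z_0)+o(|z-z_0|).$$

Thus $p(z)-p(z_0)=P(z-z_0)+o(|z-z_0|)$. $\square$

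**Lemma 3.3.** *Suppose that $\varphi(t,\xi)$ and $\varphi_\xi(t,\xi)$ are locally Lipschitz in $(t,\xi)$. Then for almost every $t$, the function $\varphi$ is differentiable at $(t,\xi)$ for all $\xi$.*

*Proof.* Outside one null set of times, $\varphi_t(t,\xi)$ exists for all rational $\xi$. The quotients $(\varphi(t+s,\xi)-\varphi(t,\xi))/s$ are locally Lipschitz in $\xi$, uniformly in $s$, because $\varphi_\xi$ is locally Lipschitz in $t$. They therefore converge for all $\xi$. Since $\varphi_\xi$ is continuous, differentiability follows. $\square$

The last lemma says that a cone is not a directional derivative of a $C^{1,1}$ function. It is an elementary relative of Ornstein's non-inequality [12].

**Lemma 3.4.** *Let $d\ge2$, $e\in\mathbb R^d$ and $\kappa\ne0$. If $\psi$ has a Lipschitz gradient on the open unit ball of $\mathbb R^d$, then $\langle e,\nabla\psi(\zeta)\rangle-\kappa|\zeta|$ is not affine in $\zeta$.*

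*Proof.* Suppose that it is affine. Then $e\neq0$, and we may assume $|e|=1$. Take a unit vector $e'\perp e$ and put

$$\Delta_\delta\varphi(\zeta)=\varphi(\zeta+\delta e')+\varphi(\zeta-\delta e')-2\varphi(\zeta).$$

This operator annihilates affine functions. Integration along $e$ gives

$$|\Delta_\delta\psi(e/2)-\Delta_\delta\psi(0)|=2|\kappa|\int_0^{1/2}\big(\sqrt{s^2+\delta^2}-s\big)ds\ge|\kappa|\int_0^{1/2}\frac{2\delta^2\,ds}{2s+\delta}.$$

The last expression equals $|\kappa|\delta^2\log(1+1/\delta)$, whereas the first is $O(\delta^2)$. Letting $\delta\to0$ gives a contradiction. $\square$

## 4 Realization of a Lipschitz continuous feedback

Fix a system

$$\dot x=f(t,x,v),\qquad v\in\mathbb R^r, \tag{5}$$

and a terminal cost $g$, both satisfying (A1). We prescribe the feedback and the value function together.

**Definition 4.1.** Let $O\subset[0,T]\times\mathbb R^n$ be relatively open. A pair $k:O\to\mathbb R^r$, $W\in C^1(O)$ is *compatible* on $O$ if:

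(i) $k$ and $\nabla W$ are locally Lipschitz;

(ii) $W(T,x)=g(x)$ whenever $(T,x)\in O$;

(iii) there is a locally Lipschitz $q:O\to\mathbb R^{1+n}$ such that $\frac d{dt}\nabla W(t,x(t))=q(t,x(t))$ along every solution in $O$ of

$$\dot x=f(t,x,k(t,x)). \tag{6}$$

When $g\equiv0$, the pair $(k,0)$ is compatible for every locally Lipschitz $k$. We refer to this as the *zero case*.

We enlarge the control to $u=(v,y,w)\in\mathbb R^r\times\mathbb R^{1+n}\times\mathbb R$, keep the dynamics (5), and use the integrand

$$h(z,u)=\mu e^{-\gamma t}Q(z,u),\qquad Q(z,u)=|y-\beta z|^2+\tfrac12\big(|v|^2-|y|^2+w^2-\sigma^2\big). \tag{7}$$

Note that $Q_{uu}=I$.

**Theorem 4.2.** *Let $(k,W)$ be compatible on $O$. Except in the zero case, assume that $f_t$ exists and is locally Lipschitz. Let $D\subset O$ be compact, and let $\Lambda\ge1$ bound both $|k|$ and the Lipschitz constant of $k$ on $D$.*

*Then there are positive numbers $\beta,\gamma,\mu,\sigma$, a compact convex set $U\subset\mathbb R^{r+n+2}$ with $C^{1,1}$ boundary on which $|v|\le\Lambda+1$, and a Lipschitz map $\hat u=(k,\hat y,\hat w):D\to U$ such that:*

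*(i) Every admissible pair $(x,u)$ of $\mathrm P(\tau,\xi)$ with $\operatorname{gph}x\subset D$ satisfies $J(\tau,\xi;u)\ge W(\tau,\xi)$. Equality holds if and only if $u(t)=\hat u(t,x(t))$ a.e.*

*(ii) If $\bar x$ solves (6) on $[0,T]$ and its graph lies in the interior of $D$ relative to $[0,T]\times\mathbb R^n$, then the problem is regular at $(\bar x,\hat u(\cdot,\bar x))$. Moreover, $u^*=\hat u$ and $V=W$ on a tube around $\bar x$.*

*In the zero case one can take $\mu=1$, with $\beta,\gamma,\sigma$ depending only on $f$, $D$ and $\Lambda$.*

The idea is clearest in the zero case. We lift the graph of $k$ to the quadric $|v|^2-|y|^2+w^2=\sigma^2$ by setting $y=\beta z$. For large $\beta$ and $\sigma$, the lifted graph lies on one side of the tangent hyperplane of the quadric at each of its points. It therefore lies on the boundary of a convex set, with known normals. The same geometry underlies the convex hulls of achronal sets in anti-de Sitter space [10].

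The general case is a perturbation of the zero case, based on the next lemma. For fixed $\gamma>0$ put

$$X(z,v)=e^{\gamma t}(1,f(z,v)),\qquad G(z,v)=\langle\nabla W(z),X(z,v)\rangle,$$

$$\omega(z)=e^{\gamma t}q(z)+X_z(z,k(z))^\top\nabla W(z).$$

In the zero case we set $G=0$ and $\omega=0$. The map $\omega$ is Lipschitz on $D$. Although $G$ is only Lipschitz in $z$, it has a first-order expansion on the graph of $k$.

**Lemma 4.3.** *Under the assumptions of Theorem 4.2 there is a constant $C$ such that*

$$|G(z,k(z'))-G(z',k(z'))-\langle\omega(z'),z-z'\rangle|\le C|z-z'|^2\qquad(z,z'\in D).$$

*Proof.* The zero case is trivial. By boundedness it suffices to consider $s:=|z-z'|$ below a fixed small threshold. The convex set $B_s=(z'+s\mathbb B)\cap([0,T]\times\mathbb R^n)$ then lies in a fixed compact subset of $O$.

At almost every $z''\in B_s$ the Hessian $\nabla^2W(z'')$ exists and is symmetric. At such points, Definition 4.1(iii) gives

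$$\nabla^2W(z'')X(z'',k(z''))=e^{\gamma t''}q(z'').$$

Put $X'=X(z',k(z'))$. It follows that the Lipschitz function $\langle\nabla W(\cdot),X'\rangle$ has gradient $e^{\gamma t'}q(z')+O(s)$ almost everywhere in $B_s$. Hence

$$\langle\nabla W(z)-\nabla W(z'),X'\rangle=\langle e^{\gamma t'}q(z'),z-z'\rangle+O(s^2).$$

Since $X_z$ and $\nabla W$ are locally Lipschitz, we also have

$$\langle\nabla W(z),X(z,k(z'))-X'\rangle=\langle X_z(z',k(z'))^\top\nabla W(z'),z-z'\rangle+O(s^2).$$

Adding the two relations proves the lemma. $\square$

*Proof of Theorem 4.2.*

*Step 1: the constants and the map $\hat u$.* Put $\beta=2\Lambda$. Choose $\sigma$, depending only on $D$ and $\Lambda$, so large that

$$w_0(z):=\big(\sigma^2+\beta^2|z|^2-|k(z)|^2\big)^{1/2}$$

is at least $1$ and is $\Lambda$-Lipschitz on $D$. Then $z\mapsto(k(z),\beta z,w_0(z))$ has Lipschitz constant at most $\sqrt6\,\Lambda$. Let $M$ bound $|f_x|$ and $|f_v|$ on $D\times\Lambda\mathbb B$, and put

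$$\gamma=2M+M^2+24\beta^2.$$

The number $\mu$ will be taken large. All terms written $O(1/\mu)$ below vanish in the zero case, where $\mu=1$ suffices.

Set $\Phi=Q+G/\mu$, so that

$$h+W_t+\langle W_x,f\rangle=\mu e^{-\gamma t}\Phi. \tag{8}$$

For $z\in D$ and $|v|\le\Lambda+1$ we have $\Phi_{uu}=I+O(1/\mu)\ge\frac12I$. Define

$$\hat y=\beta z+\frac{\omega}{2\beta\mu},\qquad \hat w=\Big(\sigma^2+|\hat y|^2-|k|^2-2|\hat y-\beta z|^2-\frac2\mu G(z,k)\Big)^{1/2}.$$

Then $\Phi(z,\hat u(z))=0$ on $D$. Moreover, $\hat u$ differs from $(k,\beta z,w_0)$ by $O(1/\mu)$ in the Lipschitz norm. Hence $\hat w\ge\frac12$ and

$$|\hat u(z')-\hat u(z)|^2\le\big(6\Lambda^2+O(1/\mu)\big)|z-z'|^2. \tag{9}$$

*Step 2: the set $U$.* By the definition of $\hat y$,

$$Q(z,\hat u(z'))-Q(z',\hat u(z'))=\beta^2|z-z'|^2-\tfrac1\mu\langle\omega(z'),z-z'\rangle.$$

Lemma 4.3 and the identity $\Phi(z',\hat u(z'))=0$ now give

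$$\Phi(z,\hat u(z'))\ge\big(4\Lambda^2-O(1/\mu)\big)|z-z'|^2.$$

On the other hand, Taylor's formula in $u$ and (9) give

$$\Phi(z,\hat u(z'))\le\langle\Phi_u(z,\hat u(z)),\hat u(z')-\hat u(z)\rangle+\big(3\Lambda^2+O(1/\mu)\big)|z-z'|^2.$$

For large $\mu$ we conclude that

$$\langle\Phi_u(z,\hat u(z)),\hat u(z')-\hat u(z)\rangle\ge\tfrac12|z-z'|^2\qquad(z,z'\in D).$$

The map $z\mapsto\Phi_u(z,\hat u(z))$ is Lipschitz, and its last component is $\hat w\ge\frac12$. So Lemma 3.1 applies with $a=\hat u$ and $\eta=-\Phi_u/|\Phi_u|$. Taking $\delta\le\frac12$ there, we obtain a set $U$ on which $|v|\le\Lambda+1$ and for which

$$-\Phi_u(z,\hat u(z))\in N_U(\hat u(z))\qquad(z\in D). \tag{10}$$

By strong convexity, $\Phi(z,u)\ge\frac14|u-\hat u(z)|^2$ on $D\times U$.

Integrating (8) along an admissible pair with graph in $D$ gives

$$J(\tau,\xi;u)-W(\tau,\xi)=\mu\int_\tau^Te^{-\gamma t}\Phi(t,x(t),u(t))\,dt.$$

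This proves (i). It also proves the local optimality required in (ii), since controls uniformly close to $\hat u(\cdot,\bar x)$ keep the trajectory in $D$.

*Step 3: the costate and isolatedness.* Let $q^x$ and $\omega^x$ denote the last $n$ components of $q$ and $\omega$. We have

$$h_x(z,\hat u(z))=-e^{-\gamma t}\omega^x=-q^x-f_x^\top W_x.$$

Thus $\lambda=W_x(t,x(t))$ satisfies $\dot\lambda=q^x=-H_x$ along every solution of (6) in $D$. In view of (8), (10) and Definition 4.1(ii), the triple

$$\big(x,\ \hat u(\cdot,x),\ W_x(\cdot,x)\big) \tag{11}$$

solves (2)–(3) whenever $x$ solves (6) on $[\tau,T]$ within $D$.

In particular, $\bar\lambda=W_x(\cdot,\bar x)$. By (8), $H(t,\bar x(t),\cdot,\bar\lambda(t))$ is strongly convex on $U$. The inclusion in (3) therefore has a unique solution for each $t$, which gives isolatedness.

*Step 4: coercivity.* Let $\tilde u\in L^2$ be arbitrary and let $\tilde x$ be the corresponding linearized state. Then

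$$Q''[\tilde x,\tilde u]\ge|\tilde u|^2-4\beta|\tilde u||\tilde x|+2\beta^2|\tilde x|^2\ge\tfrac12|\tilde u|^2-6\beta^2|\tilde x|^2.$$

By the choice of $\gamma$,

$$\tfrac d{dt}\big(e^{-\gamma t}|\tilde x|^2\big)\le e^{-\gamma t}\big(|\tilde u|^2-24\beta^2|\tilde x|^2\big).$$

Integrating and using $\tilde x(0)=0$, we get $24\beta^2\int e^{-\gamma t}|\tilde x|^2\le\int e^{-\gamma t}|\tilde u|^2$. Hence the contribution of $h$ to the left side of (4) is at least $\frac14\mu e^{-\gamma T}\|\tilde u\|_2^2$.

The contributions of $g$ and $\langle\bar\lambda,f\rangle$ are bounded in absolute value by $C\|\tilde u\|_2^2$. Here $C$ is independent of $\mu$ and $\bar x$, and $C=0$ in the zero case. So (4) holds for large $\mu$, and for $\mu=1$ in the zero case.

Finally, by Gronwall's inequality, the triple (11) starting at $(\tau,\xi)$ tends to the reference triple as $\xi\to\bar x(\tau)$, uniformly in $\tau$. The uniqueness in Theorem 2.1 gives $u^*=\hat u$ and $V=W$ on a tube. $\square$

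Under a growth condition the optimality is global.

**Corollary 4.4.** *Let $\Lambda\ge1$, let $X_0\subset\mathbb R^n$ be bounded, and let $g=0$. Suppose that $|f(t,x,v)|\le c(1+|x|)$ for $|v|\le\Lambda+1$. Then one integrand of the form (7) has the following property.*

*For every $\Lambda$-Lipschitz $k:[0,T]\times\mathbb R^n\to\Lambda\mathbb B$ there is a compact convex $U\subset\mathbb R^{r+n+2}$ with $C^{1,1}$ boundary such that each $\mathrm P(\tau,\xi)$ with $\xi\in X_0$ has a unique global minimizer. This minimizer satisfies $v(t)=k(t,x(t))$, and for $\tau=0$ the problem is regular at it.*

*Proof.* Take a closed ball $B$ whose interior contains all trajectories of (5) that start in $X_0$ and have $|v|\le\Lambda+1$. Apply the zero case of Theorem 4.2 with $D=[0,T]\times B$. $\square$

**Remark 4.5.** Suppose, in the zero case, that $k$ depends on only $j$ of the variables $(t,x)$. The proof is unchanged if $z$ in $Q$ is replaced by these variables and $y\in\mathbb R^j$.

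Thus, for the scalar system $\dot x=v$ with three controls and analytic $f,g,h$, the first component of the optimal control can be any Lipschitz function of $t$. Similarly, that of the optimal feedback can be any Lipschitz function of $x$ on a compact interval. In particular, the hypotheses of [5] do not imply that $\dot{\bar u}$ is Riemann integrable or of bounded variation, the properties that yield the improved discretization estimates in [4].

## 5 A lower bound for the number of controls

We return to the general problem (1)–(2), in which all controls may enter the dynamics. Only (A1) is assumed. An *output map* is a function $\pi(t,x,u)$ with values in $\mathbb R^r$ such that $\pi$, $\pi_x$ and $\pi_u$ are locally Lipschitz. Examples are a block of $r$ coordinates of $u$ and, for $r=n$, the function $f$.

**Theorem 5.1.** *Let $n,r\ge1$, let $k_0:\mathbb R^{1+n}\to\mathbb R^r$ be Lipschitz, and let $\varepsilon>0$. There is a map $k$, with $|k-k_0|\le\varepsilon$ and $\operatorname{Lip}(k-k_0)\le\varepsilon$, that has the following property. If a regular problem with $n$ states and $m$ controls and an output map $\pi$ satisfy*

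$$\pi(z,u^*(z))=k(z) \tag{12}$$

*on a nonempty open subset of $\Gamma$, then*

$$m\ge r+n+2.$$

*If, moreover, $r=n$ and $\pi=f$, then $f$ and $h$ cannot both be independent of $t$, whatever $m$ is.*

The count arises as follows. After rescaling, the feedback takes values in a hyperplane tangent to $U$, which uses up one dimension. Next, $n+1$ linear functions of the rescaled feedback form the gradient of a $C^{1,1}$ function. By Lemma 3.4 these cannot produce a conical singularity, so $r$ further dimensions are needed.

This argument requires the costate to be differentiable at the point of rescaling. We therefore let conical singularities accumulate on hyperplanes, where Lemma 3.2 is available.

Put $\delta_j=2^{-j}$, and let $b_1,b_2,\dots$ run periodically through the standard basis of $\mathbb R^r$.

**Lemma 5.2.** *There are hyperplanes $\Sigma_i=\{(t,x):t=s_i+x_1/i\}$, $i\ge1$, and a map $k$ with $|k-k_0|\le\varepsilon$ and $\operatorname{Lip}(k-k_0)\le\varepsilon$, such that:*

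*(i) every nonempty open set meets $\Sigma_i$ for infinitely many $i$;*

*(ii) for each $i$ and almost every $z_0\in\Sigma_i$ there are a matrix $A$ and points $z_j=z_0+O(\delta_j)$ for which, uniformly in $\zeta\in\mathbb B$,*

$$k(z_j+\delta_j\zeta)-k(z_j)=\delta_j\big(A\zeta-\varepsilon2^{-i}|\zeta|b_j\big)+o(\delta_j). \tag{13}$$

*Proof.* Define

$$K(z)=\sum_{j\ge1}\sum_{l\in\mathbb Z^n}\max\{0,\ \delta_j-|z-4\delta_j(1,l)|\}\,b_j.$$

The balls supporting the terms are disjoint. Indeed, those with index $j$ have centers at least $4\delta_j$ apart and lie in the layer $3\delta_j\le t\le5\delta_j$. Hence $|K|\le1$ and $\operatorname{Lip}(K)\le1$. For each $j$, every point of $\{t=0\}$ is within $(4+2\sqrt n)\delta_j$ of a center with index $j$.

Enumerate the rationals as $\tau_1,\tau_2,\dots$, and choose the numbers $s_i$ independently and uniformly in $(\tau_i,\tau_i+1/i)$. Every such choice satisfies (i). Let $I_i$ be the translation by $(-s_i,0)$ followed by a fixed rotation taking $\{t=x_1/i\}$ to $\{t=0\}$. Put

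$$K_i=K\circ I_i,\qquad k=k_0+\varepsilon\sum_{i\ge1}2^{-i}K_i.$$

By the theorems of Rademacher and Fubini, a given Lipschitz map is differentiable at almost every point of $\Sigma_i$, for almost every value of $s_i$. By independence, with probability one this holds simultaneously for all $i$ and for all the maps $k_0$ and $K_{i'}$ with $i'\ne i$. Fix such a choice of the $s_i$.

The Lipschitz constants of the terms of the series are summable. Therefore $k-\varepsilon2^{-i}K_i$ is differentiable at almost every $z_0\in\Sigma_i$. Let $A$ be its derivative there, and let $z_j$ be a center of $K_i$ with index $j$ nearest to $z_0$. Since $K_i(z_j+\delta_j\zeta)=\delta_j(1-|\zeta|)b_j$, we obtain (13). $\square$

*Proof of Theorem 5.1.* Take $k$ from Lemma 5.2, and let $p$ and $\nu$ be as in Theorem 2.1.

*Step 1: choice of a point.* Let (12) hold on an open ball $O\subset\Gamma$. After shrinking $O$, either $\nu\equiv0$ on $O$ or $\nu$ vanishes nowhere on $O$.

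Choose $i>\sup_O|f(z,u^*(z))|$ such that $\Sigma_i$ meets $O$. The field $(1,f(z,u^*(z)))$ is then transversal to $\Sigma_i$. By Theorem 2.1(b) and Lemma 3.2, $p$ is differentiable at almost every point of $\Sigma_i\cap O$.

The function $t$ is affine and nonconstant on $\Sigma_i$, so a null set of times corresponds to a null subset of $\Sigma_i$. By Lemma 3.3 we can thus fix $z_0\in\Sigma_i\cap O$ such that (13) holds, $p$ is differentiable at $z_0$, and $h_u,f_u,\pi$ are differentiable at $(z_0,u_0)$, where $u_0=u^*(z_0)$.

Put $\nu_0=\nu(z_0)$, $\kappa=\varepsilon2^{-i}$ and $E_0=\operatorname{span}(U-U)$. With all derivatives taken at $(z_0,u_0,p(z_0))$, define

$$R=H_{uu},\qquad Y=-H_{uz}-f_u^\top p_z,\qquad \Pi=\pi_u.$$

Since $u^*$ is Lipschitz,

$$\nu(z)=\nu_0+Y(z-z_0)-R(u^*(z)-u_0)+o(|z-z_0|). \tag{14}$$

*Step 2: rescaling.* Fix a standard basis vector $b\in\mathbb R^r$ and consider only indices $j$ with $b_j=b$. For $\zeta\in\mathbb B$ and large $j$, set

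$$\alpha_j(\zeta)=\frac{u^*(z_j+\delta_j\zeta)-u_0}{\delta_j},\qquad \eta_j(\zeta)=\frac{\nu(z_j+\delta_j\zeta)-\nu_0}{\delta_j}.$$

These maps are uniformly bounded and uniformly Lipschitz. Along a subsequence, $(z_j-z_0)/\delta_j\to\zeta_0$, and $\alpha_j$ converges uniformly to a Lipschitz map $\alpha:\mathbb B\to E_0$. By (14), $\eta_j$ converges uniformly to

$$\eta(\zeta)=Y(\zeta_0+\zeta)-R\alpha(\zeta). \tag{15}$$

By (12), (13) and the differentiability of $\pi$,

$$\Pi(\alpha(\zeta)-\alpha(0))=(A-\pi_z)\zeta-\kappa|\zeta|b. \tag{16}$$

If $\nu\equiv0$ on $O$, then $\eta=0$. Since $R$ is injective on $E_0$ by Theorem 2.1(c), relation (15) makes $\alpha$ affine, contradicting (16). Hence $\nu_0\ne0$, and the space

$$E=\{a\in E_0:\langle\nu_0,a\rangle=0\}$$

has dimension at most $m-1$.

*Step 3: a potential.* Put $\theta_j=-\langle\nu_0,\alpha_j\rangle/\delta_j$. Theorem 2.1(a) gives

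$$\langle\nu(z),u^*(z')-u^*(z)\rangle\le0\qquad(z,z'\in O).$$

Applied to the points $z_0$ and $z_j+\delta_j\zeta$ in both orders, it yields

$$0\le\theta_j(\zeta)\le\langle\eta_j(\zeta),\alpha_j(\zeta)\rangle.$$

So the $\theta_j$ are uniformly bounded, and consequently $\alpha$ takes values in $E$. Applied to $z_j+\delta_j\zeta$ and $z_j+\delta_j\zeta'$, it yields

$$\theta_j(\zeta')-\theta_j(\zeta)\ge\langle\eta_j(\zeta),\alpha_j(\zeta')-\alpha_j(\zeta)\rangle. \tag{17}$$

Exchanging $\zeta$ and $\zeta'$ shows that the $\theta_j$ are uniformly Lipschitz. Along a further subsequence they converge to a function $\theta$, and (17) holds for $\theta,\eta,\alpha$.

Following Moreau's representation of proximal maps as gradients [11], define

$$\psi(\zeta)=\langle Y(\zeta_0+\zeta),\alpha(\zeta)\rangle-\tfrac12\langle R\alpha(\zeta),\alpha(\zeta)\rangle-\theta(\zeta).$$

Write $\Delta=\alpha(\zeta')-\alpha(\zeta)$. Relation (15) and the limit of (17) give the right-hand inequality in

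$$\langle Y(\zeta'-\zeta),\alpha(\zeta)\rangle+\tfrac12\langle R\Delta,\Delta\rangle\ \le\ \psi(\zeta')-\psi(\zeta)\ \le\ \langle Y(\zeta'-\zeta),\alpha(\zeta')\rangle-\tfrac12\langle R\Delta,\Delta\rangle.$$

The left-hand one follows by exchanging $\zeta$ and $\zeta'$. Since $\alpha$ is Lipschitz, we conclude that

$$\nabla\psi=Y^\top\alpha\quad\text{and}\quad\langle R\Delta,\Delta\rangle\le\langle Y(\zeta'-\zeta),\Delta\rangle. \tag{18}$$

In particular, $\psi$ has a Lipschitz gradient.

*Step 4: the dimension count.* The objects $E,Y,\Pi$ do not depend on $b$. We claim that the linear map

$$E\ni a\mapsto(Y^\top a,\Pi a)\in\mathbb R^{1+n}\times\mathbb R^r \tag{19}$$

is onto. Otherwise there is $(e,c)\ne0$ such that

$$\langle Ye,a\rangle=\langle c,\Pi a\rangle\qquad\text{for all }a\in E. \tag{20}$$

Suppose first that $c\ne0$. Carry out Steps 2 and 3 with a basis vector $b$ for which $\langle c,b\rangle\ne0$. By (18) and (20), $\langle e,\nabla\psi\rangle=\langle c,\Pi\alpha\rangle$. By (16), this is an affine function minus $\kappa\langle c,b\rangle|\zeta|$. As $1+n\ge2$, this contradicts Lemma 3.4.

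Suppose next that $c=0$. Then $e\ne0$ and $Ye\perp E$. Take any $b$. The inequality in (18) and the positivity of $R$ on $E$ give $\alpha(se)=\alpha(0)$ for all small $|s|$. Adding (16) for $\zeta=se$ and $\zeta=-se$ gives $\kappa|s||e|b=0$, again a contradiction.

Thus (19) is onto, and

$$m-1\ge\dim E\ge(n+1)+r.$$

Finally, let $\pi=f$ and let $f,h$ be independent of $t$. Then $\Pi=f_u$ and $Y(1,0)=-f_u^\top p_t(z_0)$. So (20) holds with $e=(1,0)$ and $c=-p_t(z_0)$, which we have shown to be impossible. $\square$

**Corollary 5.3.** *Consider regular problems with $n$ states and $m$ controls.*

*(i) Every bounded Lipschitz $k:[0,T]\times\mathbb R^n\to\mathbb R^r$ coincides, on a tube, with the first $r$ components of the optimal feedback of some such problem if and only if $m\ge r+n+2$.*

*(ii) Every bounded Lipschitz $F:[0,T]\times\mathbb R^n\to\mathbb R^n$ coincides, on a tube, with the closed-loop field $f(z,u^*(z))$ of some such problem if and only if $m\ge2n+2$.*

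*Proof.* Necessity is Theorem 5.1 with $k_0=0$. For sufficiency use the zero case of Theorem 4.2, with any linear system in (i) and with $\dot x=v$ in (ii). Surplus controls can be constrained to equal zero. $\square$

## 6 Characterization of the value function

We now show that under (A2) the compatibility assumed in Theorem 4.2 is also necessary.

**Theorem 6.1.** *Let system (5) and $g$ satisfy (A1), and let $f_t$ exist and be locally Lipschitz. Let $k$ and $W$ be defined near the graph of a solution $\bar x$ of (6) on $[0,T]$. The following are equivalent:*

*(i) For some $m\ge r$ there is a problem with dynamics (5), terminal cost $g$ and controls $u=(v,v')\in\mathbb R^r\times\mathbb R^{m-r}$ that satisfies (A1) and (A2), is regular at a minimizer with trajectory $\bar x$, and has $u^*=(k,\cdot)$ and $V=W$ on some tube.*

*(ii) The pair $(k,W)$ is compatible on some tube around $\bar x$.*

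*When they hold, one can take $m=r+n+2$ and an integrand of the form (7).*

*Proof.* Theorem 4.2, applied to the closure of a smaller tube, shows that (ii) implies (i) and gives the last claim.

Assume (i), and put $\mathcal H(z)=H(z,u^*(z),p(z))$. Along closed-loop trajectories we have $\frac d{dt}V=-h$, and $V_x=p$ is continuous. Hence $V_t$ exists and equals $-h-\langle p,f\rangle=-\mathcal H$. Thus $\nabla V=(-\mathcal H,p)$ is Lipschitz, and clearly $V(T,\cdot)=g$.

Along a closed-loop trajectory the control $u(t)=u^*(t,x(t))$ is Lipschitz. By Theorem 2.1(a), the function $s\mapsto\langle\nu(t,x(t)),u(s)\rangle$ is maximal at $s=t$. Therefore $\langle H_u,\dot u\rangle=0$ a.e., and

$$\tfrac d{dt}\mathcal H=H_t+\langle H_x,f\rangle+\langle H_u,\dot u\rangle-\langle f,H_x\rangle=H_t\quad\text{a.e.}$$

The right side is continuous, so the identity $\frac d{dt}\mathcal H=H_t$ holds everywhere. Hence Definition 4.1(iii) holds with

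$$q(z)=-(H_t,H_x)(z,u^*(z),p(z)),$$

which is locally Lipschitz by (A1) and (A2). $\square$

Condition (iii) of Definition 4.1 involves only derivatives along the flow. It places no restriction on the value function at the initial time.

**Corollary 6.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient, and let $X_0\subset\mathbb R^n$ be bounded. For $\dot x=v$ and $g=0$ there are an integrand (7) and a compact convex $U\subset\mathbb R^{2n+2}$ such that, for every $\xi\in X_0$, problem $\mathrm P(0,\xi)$ is regular at its unique global minimizer and has minimal value $\varphi(\xi)$.*

*Proof.* The pair $k=0$, $W=(1-t/T)\varphi(x)$ is compatible, with $q=(0,-\nabla\varphi/T)$. Apply Theorem 4.2 with $\Lambda=1$ and with $D$ chosen as in the proof of Corollary 4.4. $\square$

Thus the Lipschitz continuity of $V_x(0,\cdot)$ obtained in [5, Theorem 6.2] cannot be improved, even for linear dynamics and a discounted quadratic cost.
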